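# Comparing, Selecting, and Ranking Points using the Directional-Preference Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional-preference oracle reveals the sign of a directional derivative. It suffices to minimize a convex function to accuracy $\varepsilon$ with a number of queries that is polylogarithmic in $1/\varepsilon$. We ask how many queries it takes to decide which of two *given* points is better. In every dimension $n\ge2$, the answer is $\tilde\Theta(\varepsilon^{-1})$ for deterministic algorithms and $\tilde\Theta(\varepsilon^{-2/3})$ for randomized algorithms, and no bound on the smoothness is needed. In every fixed dimension and for every $m$, we also determine, up to logarithmic factors, the sample complexity of selecting the best of $m$ points and, for smooth functions, of ranking them. For example, the randomized complexity of ranking an arbitrary finite set in the plane is $\tilde\Theta(\varepsilon^{-7/6})$, which is polynomially larger than with exact gradients.

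## 1 Introduction

Local feedback is often easier to obtain than global feedback. A person who tunes a device can tell whether a small adjustment helps, but may be unable to weigh two very different settings against each other. Local feedback is enough when every setting in a convex set is available, since we can follow it to the optimum. Often, however, the choice is restricted to a list, such as the products in a catalog. We must then infer the order of distant points from local answers.

Karabag, Neary, and Topcu (2021) modeled local feedback by the *directional-preference oracle* and gave a minimization algorithm with a linear rate of convergence. They noted that this oracle cannot compare two given points. Their routine Compare-DP avoids the difficulty by returning a third point that is nearly as good as both. We consider the problem that this routine bypasses, in which the output must be one of the given points.

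We show that the comparison is possible in two or more dimensions, by following a level set, and that it is exponentially more expensive in $\log(1/\varepsilon)$ than minimization. Let $L$ be the Lipschitz constant, $R$ the radius of the problem, and $A=LR/\varepsilon$. The table lists special cases of our results. Every entry is tight up to logarithmic factors, and the last three rows allow any number of points.

| Task | Deterministic | Randomized |
|---|---|---|
| Compare two points, $n\ge2$ | $A$ | $A^{2/3}$ |
| Select the best of $m\le A$ points, $n=3$ | $A$ | $m^{1/3}A^{2/3}$ |
| Select, fixed $n\ge3$ | $A^{(n-1)/2}$ | $A^{(n-1)/2}$ |
| Rank, smooth functions, $n=2$ | $A^{3/2}$ | $A^{7/6}$ |
| Rank, smooth functions, fixed $n\ge3$ | $A^{n/2}$ | $A^{n/2}$ |

**Related work.** The reverse reduction, from comparisons to gradient directions, is well studied (Karabag, Neary, and Topcu 2021; Zhang and Li 2024; Scheinberg and Xiong 2026) and yields near-optimal minimization methods (Richtárik and Mahran 2026). Basu, Kerger, and Molinaro (2025) give lower bounds for optimization with binary first-order oracles. To our knowledge, the sample complexity of ordering given points from gradient directions has not been studied.

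In economics, recovering preferences from local trade-offs is the integrability problem. Samuelson (1948) and Houthakker (1950) approximated indifference curves by polygonal chains, and Vartia (1983) gave numerical methods for smooth demand functions. Our deterministic walk is a version of these chains. Balcan et al. (2014) bound the number of demand queries for parametric classes of utilities.

With exact gradients, a comparison amounts to integrating a monotone function. The optimal exponents for that problem are $1$ (Kiefer 1957) and, with randomization, $2/3$ (Novak 1992). They also arise for differential equations with a Lipschitz right-hand side (Kacewicz 2006; Heinrich and Milla 2008). These upper bounds do not apply here: the oracle hides the length of the gradient, and its direction has no uniform Lipschitz constant, even for smooth functions. Our lower bounds build on the bump constructions of this literature. We also use parallel bodies as in Dudley (1974), dithered rounding (Schuchman 1964), and the reversal of monotone Markov chains (Siegmund 1976).

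All proofs are in the supplementary material.

## 2 Preliminaries

We write $B(c,r)$ for a closed Euclidean ball and $G'$ for the right derivative of a convex function $G$ on $\mathbb R$. Throughout, $f:\mathbb R^n\to\mathbb R$ is convex, differentiable, and $L$-Lipschitz, with minimum $f^*$. It is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. The oracle $\psi^{DP}(x,d)$ returns $-1$ if $\langle\nabla f(x),d\rangle<0$ and $1$ otherwise. It may be queried anywhere in $\mathbb R^n$, and we count only queries. A randomized algorithm must succeed with probability at least $2/3$.

The input is a set $X\subset B(0,R)$ of at most $m$ candidates, where $m\ge2$.

- **Selection.** Assuming $\{f\le\min_Xf+\varepsilon\}\subseteq B(0,R)$, output $x\in X$ with $f(x)\le\min_Xf+\varepsilon$. **Comparison** is the case $m=2$.
- **Ranking.** Assuming $\{f\le\max_Xf+\varepsilon\}\subseteq B(0,R)$ and that $f$ is $(2L/R)$-smooth, order $X$ so that $f(x_i)\le f(x_j)+\varepsilon$ whenever $i<j$.

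For $n=1$, comparison is impossible: rescaling $f-f^*$ on one side of the minimizer can reverse the order of two points without changing any answer. The same example, as a function of one coordinate of $\mathbb R^n$, shows that a condition on the sublevel sets is needed.

We assume $n\ge2$ and $A=LR/\varepsilon\ge2$. Let $\kappa=1$ for deterministic algorithms and $\kappa=2/3$ for randomized algorithms, and define
$$\Phi(k)=A^{\kappa}\min\big(k,A^{(n-1)/2}\big)^{\max(0,\,1-2\kappa/(n-1))}.$$
A tilde hides powers of $\log A$. For selection and ranking, constants may depend on $n$, but not on $m$. We rescale so that $L=R=1$.

## 3 Ordering points using the directional-preference oracle

### 3.1 Rounded level sets

Fix a level $\bar s$ with $\emptyset\ne\{f\le\bar s\}\subseteq B(0,1)$. The algorithms do not know $\bar s$. Since the sublevel sets of $f$ may be arbitrarily thin, we work with
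$$F(c)=\min_{z\in B(c,2)}f(z).$$
This function is convex and $1$-Lipschitz, and it equals $f^*$ on $B(0,1)$. For a unit vector $u$, let
$$G_u(p)=F(\max(p,1)u),\qquad\bar G_u=\min(G_u,\bar s).$$
Then $G_u$ is convex, nondecreasing, $1$-Lipschitz, and unbounded, and $G_u(4)>\bar s$. We cannot evaluate $F$, but standard methods locate a point that nearly attains it.

**Lemma 1.** *Let $\zeta\in(0,1/2)$.*

*(a) With $O(n\log(n/\zeta))$ queries, one finds a unit vector $\nu$ with $\|\nabla f(x)-\|\nabla f(x)\|\nu\|\le\zeta\|\nabla f(x)\|$.*

*(b) With $O(n^2\log^2(n/\zeta))$ queries, a deterministic routine $\mathrm{Min}(c)$ finds $z\in B(c,2)$ with $f(z)\le F(c)+\zeta$.*

For $\|z\|\le1$, let $r_z(v)\in[1,3]$ be the radius at which the ray in direction $v$ leaves $B(z,2)$. A *hop* from radius $p$ on ray $u$ to ray $v$ computes $z=\mathrm{Min}(\max(p,1)u)$. It returns $r_z(v)$ if $\|z\|\le1$, and $4$ otherwise.

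**Lemma 2.** *Let $c=pu$ with $p\ge1$, and let $z\in B(c,2)\cap B(0,1)$ satisfy $f(z)\le F(c)+\zeta$ with $\zeta\ge0$. Let $\mu\le1$ be the norm of a subgradient of $F$ at $c$. If $\angle(u,v)\le\alpha\le1/12$ and $q=r_z(v)$, then for all $t\ge0$,*
$$G_v(q)\le F(c)+\zeta,\qquad G_v(q+t)\ge F(c)-2\zeta-6\mu\alpha^2+\mu t/4.$$

Lemma 2 also places the candidates on rays. For $x\in X$, let $\nu$ be the direction of $\nabla f(x)$, chosen arbitrarily if the gradient vanishes. Then $x$ minimizes $f$ on $B(x+2\nu,2)$. Let $u(x)$ be the direction of $x+2\nu$, which we can estimate by Lemma 1(a). We have
$$G_v(r_x(v))\le f(x)\ \text{ for all }v,\qquad G_v(r_x(v))\ge f(x)-6\alpha^2\ \text{ if }\angle(u(x),v)\le\alpha\le\tfrac1{12}.\tag{1}$$

### 3.2 Transporting a level between two rays

A *$j$-walk* crosses the arc between two rays in $j$ hops of equal angle. For an arc of length $\theta$, its error is of order $\theta^2/j$. The errors of the hops add up because they have the same sign, up to $\zeta$.

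Unbiased errors in the radius do not immediately fix this. By Jensen's inequality they push the level upward, and the push is large near a sharp bend of $G_v$. We therefore make the errors *independent and identically distributed*. The chain can then be run backward, and Jensen's inequality for the backward chain bounds the upward drift of the forward chain.

Consider a radius $p$ on ray $u$ and a ray $v$ at angle $\alpha\le1/12$. For an integer $I\ge1$, set
$$J=2^I,\quad w=24\alpha^2,\quad W=28w,\quad\delta=6IW,\quad\eta=w/J+226J^2\zeta.$$
Let $q_j$ be the result of the $j$-walk. Set $\tau^{(0)}=q_1$, and for $1\le i\le I$ let $\tau^{(i)}$ be the point nearest to $q_{2^i}$ within distance $14w2^{-i}$ of $\tau^{(i-1)}$. The *target* is $\tau=\tau^{(I)}$. It is a deterministic function of $p$, and $|\tau-\tau^{(i)}|\le14w2^{-i}$.

**Lemma 3.** *Let $S=G_u(p)$, $G=G_v$, and $\Gamma(t)=2W\big(G'(t+W)-G'(t-W)\big)$. If $S\le\bar s-\eta$, then*
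$$S\le G(\tau)+\Gamma(\tau)+\eta,\tag{2}$$
$$S\ge G(t)-\Gamma(t)-\eta\quad\text{for all }t\le\tau.\tag{3}$$
*If $S>\bar s-\eta$, then $G(\tau)\ge\bar s-2\eta-W$.*

Lemma 3 says that the target is accurate except where $G$ bends, and there the gain from Jensen's inequality will cover the error. Computing the target takes about $2J$ hops. Rounding it to a random grid takes only $O(1)$ hops on average.

> **Function** Transport$(u,p,v)$, with a parameter $N\ge40$
>
> 1. Split the arc from $u$ to $v$ into $N$ equal parts by rays $u_0,\dots,u_N$. Set $p_0=p$ and $I=\lceil\log_2N\rceil$.
> 2. For $k=1,\dots,N$, consider the target $\tau_k$ on $u_k$ for the radius $p_{k-1}$ on $u_{k-1}$.
>    - Draw a uniformly shifted grid of spacing $\delta$.
>    - Compute $\tau^{(0)},\tau^{(1)},\dots$ until $i=I$ or no grid point is within $14w2^{-i}$ of $\tau^{(i)}$. This identifies the grid cell that contains $\tau_k$.
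>    - Let $p_k$ be the midpoint of this cell plus independent noise with density $\exp(-|t|/\delta)/(2\delta)$.
> 3. Return $p_N$ clipped to $[1,4]$.

**Lemma 4.** *Let $\theta=\angle(u,v)$ and $\Delta\in(0,1/2)$. Given $p$, one can find $q\in[1,4]$ with $|\bar G_v(q)-\bar G_u(p)|\le\Delta$ using*

- *$O(1+\theta^2/\Delta)$ hops, deterministically, or*
- *$O\big(1+(\theta^2\log(1/\Delta)/\Delta)^{2/3}\big)$ hops, with probability at least $0.85$.*

*In both cases $\log(1/\zeta)=O(\log(1/\Delta))$.*

Since $\bar G_v$ is monotone, the median of $O(\log(1/\varphi))$ independent runs fails with probability at most $\varphi$. We use this whenever an algorithm needs many transports.

### 3.3 Comparison, selection, and ranking

To compare two points, we place them on rays, transport one of them to the ray of the other, and compare the radii.

**Theorem 1.** *For every $n\ge2$, comparison takes $O(A\log^2A)$ queries deterministically and $O(A^{2/3}\log^{8/3}A)$ queries with randomization. The constants are absolute.*

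Short arcs are cheap by Lemma 4. For selection, we connect the rays of the candidates by a tree, spread a trial level from the root, and bisect on that level.

**Theorem 2.** *Selection takes $\tilde O(\Phi(m))$ queries.*

Ranking involves many levels at once. By smoothness, it suffices to transport about $\sqrt A$ levels along each edge of the tree and to interpolate the others.

**Theorem 3.** *Let $b=\min(m,\sqrt A)$. Ranking takes $\tilde O(b\,\Phi(m/b))$ queries.*

## 4 Lower bounds for the directional-preference oracle

The hard instances perturb concentric spheres. The value of each candidate is determined by a sum of many hidden signs. If we simply added bumps to the function, a gradient direction could reveal a partial sum of these signs. We instead move the level sets along a flow, so that a query reveals at most one sign.

**Theorem 4.** *For sufficiently large $A$, comparison requires $\Omega(A^\kappa)$ queries, selection requires $\Omega(\Phi(m))$ queries, and ranking requires $\tilde\Omega(b\,\Phi(m/b))$ queries, where $b=\min(m,\sqrt A)$. These bounds hold for $2$-smooth functions, even if each query returns the exact direction of the gradient.*

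For ranking, the missing gradient length has a polynomial cost. With exact gradients in the plane, take a quadtree of depth $H=O(\log A)$ whose leaves have side $\Theta(A^{-1/2})$. Integrate the gradient along each of the $4^i$ edges at depth $i$ with $O(HA4^{-i})$ samples, and extrapolate linearly from the leaves. This gives $f$ within $\varepsilon/2$, up to an additive constant, and ranks any $X$ with $\tilde O(A)$ queries. Directions alone require $\tilde\Omega(A^{7/6})$ queries.

## 5 Discussion

Directional preferences determine the order of distant points, but at a cost polynomial in $1/\varepsilon$. The comparator oracle orders two points with one query, so the two oracles differ sharply even though both minimize smooth functions at a linear rate. Our analysis uses the convexity of $f$ itself, whereas the oracle sees only its level sets. We do not know whether the exponent $2/3$ holds for Lipschitz quasiconvex functions. The exact logarithmic factors and the complexity of ranking without smoothness also remain open.

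# Supplementary Material

## A Proofs of the lemmas

**Proof of Lemma 1.** (a) We follow Zhang and Li (2024). Let $g=\nabla f(x)$. If $g=0$, any unit vector works. Otherwise, $n$ queries give the signs of the coordinates, and $n-1$ queries of the form $\pm e_i\pm e_j$ find a coordinate $i$ of largest magnitude. The direction $e_j-t\,\mathrm{sign}(g_i)e_i$ compares $g_j/|g_i|$ with $t$. Bisection finds every such ratio within $\zeta/(2\sqrt n)$, and we normalize the resulting vector.

(b) Run the center-of-gravity method on $B(c,2)$, cutting with the directions from (a) at accuracy $\zeta/16$. A point discarded at a center $y$ has value at least $f(y)-\zeta/4$. Each cut keeps at most a $1-1/e$ fraction of the volume (Grünbaum 1960).

Shrink $B(c,2)$ by the factor $\zeta/16$ toward a minimizer of $f$ on this ball. On the shrunken ball, $f\le F(c)+\zeta/4$. After $K=O(n\log(1/\zeta))$ cuts, one of its points has been discarded, so some center has value at most $F(c)+\zeta/2$.

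Finally, as in Compare-DP, repeatedly replace two of the remaining points by a point within $\zeta/(2K)$ of a minimizer on the segment between them. Each replacement takes $O(\log(K/\zeta))$ queries by bisection. ∎

**Proof of Lemma 2.** We have $F\le f(z)$ on $B(z,2)$, which gives the first inequality. If $\mu=0$, then $F(c)=f^*$ and the second is immediate. Otherwise, let $\gamma$ be the subgradient, and let $\ell(y)=F(c)+\langle\gamma,y-c\rangle\le F(y)$.

Since $F(\gamma/\mu)=f^*\le F(c)$, we have $\langle\gamma,c\rangle\ge\mu$. As $\|c\|\le3$, it follows that $\langle\gamma,u\rangle\ge\mu/3$ and $\langle\gamma,v\rangle\ge\mu/4$.

The point $y^*=z+2\gamma/\mu$ maximizes $\ell$ on $B(z,2)$, so $F(c)\le\ell(y^*)\le F(c)+\zeta$. On the boundary of this ball,
$$\ell(y)=\ell(y^*)-\mu\|y-y^*\|^2/4.$$
The point $\bar c=r_z(u)u$ lies beyond $c$ on its ray, so $\ell(\bar c)\ge F(c)$. Therefore $\mu\|\bar c-y^*\|^2/4\le\zeta$.

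We have $r_z(u)=a+\sqrt{4-\|z\|^2+a^2}$ with $a=\langle z,u\rangle$, and this expression is $\frac32$-Lipschitz in $a\in[-1,1]$. Thus
$$\|qv-\bar c\|^2=(q-r_z(u))^2+q\,r_z(u)\|u-v\|^2\le12\alpha^2.$$
Using $\|qv-y^*\|^2\le2\|qv-\bar c\|^2+2\|\bar c-y^*\|^2$, we get $\ell(qv)\ge F(c)-2\zeta-6\mu\alpha^2$. Adding $t\langle\gamma,v\rangle\ge\mu t/4$ completes the proof. ∎

**Proof of Lemma 3.** Write $q=q_1$, so that $|\tau-q|\le14w$. Note that $6\alpha^2=w/4$.

Suppose that $S>\bar s-\eta$. Either $q=4$ or Lemma 2 applies, and in both cases $G(q+w)\ge\bar s-\eta-2\zeta$. Since $G$ is monotone and $1$-Lipschitz, $G(\tau)\ge\bar s-2\eta-W$.

Now let $S\le\bar s-\eta$. Each hop raises the level by at most $\zeta$, and $J\zeta\le\eta$. By induction, every hop of every walk finds $f(z)\le S+J\zeta\le\bar s$, so Lemma 2 applies to all of them. In particular,
$$G(q)\le S+\zeta,\qquad G(q+w)\ge S-2\zeta.$$
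This proves (3) for $t\le q$. Let $\rho_\pm=G'(q\pm14w)$. For $|t-q|\le14w$,
$$|G(t)-S|\le2\zeta+W\rho_+,\qquad\Gamma(t)\ge2W(\rho_+-\rho_-).\tag{4}$$

*Case 1: $\rho_+\ge2\rho_-$.* Then $W\rho_+\le\Gamma(t)$, so (4) gives (2) and (3).

*Case 2: $\rho_+<2\rho_-$ and $\rho_-w<4J^2\zeta$.* Then $2\zeta+W\rho_+\le226J^2\zeta\le\eta$, so (4) again gives (2) and (3).

*Case 3: $\rho_+<2\rho_-$ and $\rho_-w\ge4J^2\zeta$.* We show that $\tau=q_J$. Consider any hop of any walk. Let $\mu$ be the norm of a subgradient at its starting point, $z$ the output of Min, and $q'=r_z(v)$. Then
$$G(q')\le S+J\zeta<G(q+w)+\rho_-w\le G(q+2w),$$
so $q'<q+2w$. Lemma 2, applied from this starting point to the ray $v$ with $t=2w$, gives
$$\mu w/4-3\zeta\le G(q'+2w)-G(q')\le2w\rho_+.$$
Hence $\mu\le12\rho_+\le24\rho_-$.

We sum Lemma 2 over the $j$ hops of the $j$-walk and use $j\zeta\le\rho_-w/(4j)$. This gives
$$-\tfrac{13}{2}\rho_-w/j\le G(q_j)-S\le\tfrac14\rho_-w/j.$$
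The slope of $G$ is at least $\rho_->0$ on $[q-14w,\infty)$. Comparing with $j=1$ shows that $q_j\ge q-7w$ for all $j$. Comparing $j$ with $2j$ then shows that $|q_{2j}-q_j|\le7w/j$. By induction, $\tau^{(i)}=q_{2^i}$ for all $i$.

Summing Lemma 2 once more, now with $\mu\le1$, gives $|G(\tau)-S|\le2J\zeta+w/(4J)\le\eta$. This implies (2) and (3). ∎

The next lemma shows that the noise covers the error $\Gamma$, whether the error occurs before or after the noise.

**Lemma 5.** *Let $\delta\ge6W$ and $\xi=U+\Lambda$, where $U$ is uniform on $[-\delta/2,\delta/2]$ and $\Lambda$ is independent with density $\exp(-|t|/\delta)/(2\delta)$. For $G$ and $\Gamma$ as in Lemma 3 and every $t$,*
$$\mathbb E\,G(t+\xi)-G(t)\ge\max\big(\Gamma(t),\ \mathbb E\,\Gamma(t+\xi)\big).$$

**Proof.** Write $G(t)=f^*+\int(t-y)_+\,dG'(y)$. By the symmetry of $\xi$ and Jensen's inequality in $U$, the left side equals
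$$\int\mathbb E(\xi-|y-t|)_+\,dG'(y)\ \ge\ \frac\delta2\int e^{-|y-t|/\delta}\,dG'(y).$$
This is at least $\Gamma(t)$, because $(\delta/2)e^{-1/6}\ge2W$. The density of $\xi$ at $x$ is at most $e^{1/2}e^{-|x|/\delta}/(2\delta)$. Therefore
$$\mathbb E\,\Gamma(t+\xi)=2W\!\int\Pr(|t+\xi-y|\le W)\,dG'(y)\le\frac{2W^2e^{2/3}}{\delta}\int e^{-|y-t|/\delta}\,dG'(y),$$
and $2W^2e^{2/3}/\delta\le\delta/2$. ∎

**Proof of Lemma 4.** A hop that returns $4$ starts at a level above $\bar s-\zeta$. With Lemma 2, this shows that every hop of angle $\alpha\le1/12$ changes the clipped level $\bar G$ by at most $2\zeta+6\alpha^2$. A $j$-walk with $j=40+\lceil12\theta^2/\Delta\rceil$ and $\zeta=\Delta/(4j)$ proves the deterministic claim.

We now analyze Transport, assuming $\theta>0$. The final clipping does not change $\bar G_v$. Write $G_k=G_{u_k}$, let $\Gamma_k$ be the corresponding error function, and set
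$$S_k=G_k(p_k),\qquad\xi_k=p_k-\tau_k,\qquad\lambda=18\delta\sqrt N.$$
The target $\tau_k$ is determined by $p_{k-1}$. Given the past, the offset of the midpoint of its random cell from $\tau_k$ is uniform on $[-\delta/2,\delta/2]$. Hence $\xi_1,\dots,\xi_N$ are independent, with the distribution in Lemma 5.

We use the following fact twice. Suppose that $N$ adapted random variables have nonnegative conditional means and conditional variances at most $4\delta^2$. Then, with probability at least $0.95$, every sum of consecutive terms is at least $-\lambda$. Indeed, by Kolmogorov's inequality, the centered partial sums exceed $\lambda/2$ in absolute value with probability at most $4/81$.

*Lower bound on $S_N$.* Let
$$D_k=G_k(\tau_k+\xi_k)-G_k(\tau_k)-\Gamma_k(\tau_k).$$
Its conditional mean is nonnegative by Lemma 5. Also $|D_k|\le|\xi_k|+2W$, and $\mathbb E(|\xi_k|+2W)^2\le4\delta^2$.

If $S_{k-1}\le\bar s-\eta$, then (2) gives $S_k\ge S_{k-1}-\eta+D_k$. Otherwise, Lemma 3 gives $S_k\ge\bar s-2\eta-W+D_k$. We sum from the last step of the second kind, or from the start if there is none. With probability at least $0.95$,
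$$S_N\ge\min(S_0,\bar s)-(N+2)\eta-W-\lambda.$$

*Upper bound on $S_N$.* Let $s^+=S_0+(N+1)\eta+\lambda$. If $s^+>\bar s-\eta$, then
$$\min(S_N,\bar s)\le\bar s\le\min(S_0,\bar s)+(N+2)\eta+\lambda.$$
Otherwise, define a backward chain by $Y_N=s^+$. While $Y_k>S_0$, let $y_k$ be the unique solution of $G_k(y_k)=Y_k$, which exists because $Y_k>f^*$. Set
$$D'_k=G_k(y_k-\xi_k)-G_k(y_k)-\Gamma_k(y_k-\xi_k),\qquad Y_{k-1}=\min(s^+,\,Y_k+D'_k-\eta).$$
If the chain stops, set the remaining $D'_k$ to zero.

The point $y_k$ depends only on $\xi_{k+1},\dots,\xi_N$. By Lemma 5 and the symmetry of $\xi_k$, the fact above applies to $D'_N,\dots,D'_1$. With probability at least $0.95$, we therefore have $Y_k\ge s^+-N\eta-\lambda>S_0$ for all $k$, and the chain does not stop.

On this event, we show by induction that $S_k<Y_k$. This holds for $k=0$. If $S_{k-1}<Y_{k-1}$, then $S_{k-1}\le\bar s-\eta$ and
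$$S_{k-1}<G_k(t)-\Gamma_k(t)-\eta\qquad\text{for }t=y_k-\xi_k.$$
By (3), $t>\tau_k$, that is, $p_k<y_k$. Hence $S_k<Y_k$. In particular, $S_N<s^+$.

*Number of hops.* A step computes $\tau^{(i+1)}$, at a cost of $2^{i+1}$ hops, with probability at most $W2^{-i}/\delta$. Its expected cost is at most $1+2IW/\delta\le2$. We abort after $40N$ hops, which happens with probability at most $0.05$.

With probability at least $0.85$, the error is therefore at most
$$(N+2)\eta+W+\lambda=O(\theta^2N^{-3/2}\log N+N^3\zeta).$$
This is at most $\Delta$ for $N=\lceil C(1+(\theta^2\log(1/\Delta)/\Delta)^{2/3})\rceil$ and $\zeta=\Delta/(CN^3)$, where $C$ is a large absolute constant. ∎

## B Proofs of the theorems

### Proof of Theorem 1

Let $X=\{x,y\}$. Restricting $f$ to a plane through $0$, $x$, and $y$ preserves the assumptions, so we may take $n=2$. Let $\bar s=\min_Xf+\varepsilon$ and $\Delta=\varepsilon/3$.

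By Lemma 1(a) and (1), we find rays $u$ and $v$ with $G_u(r_x(u))\in[f(x)-\Delta,f(x)]$ and $G_v(r_y(v))\in[f(y)-\Delta,f(y)]$. Transport $r_x(u)$ to $v$ with accuracy $\Delta$, and call the result $q$. Output $y$ if $q\ge r_y(v)$, and $x$ otherwise.

If $f(y)>f(x)+\varepsilon$, then $\bar G_v(q)\le f(x)+\Delta<\bar s-\Delta\le\bar G_v(r_y(v))$, and the output is $x$. If $f(x)>f(y)+\varepsilon$, then $\bar G_v(q)\ge\bar s-2\Delta>f(y)\ge\bar G_v(r_y(v))$, and the output is $y$. Each hop takes $O(\log^2A)$ queries, so Lemma 4 gives the bounds. ∎

### Proof of Theorem 2

*The tree.* For a set $V$ of unit vectors, choose nested subsets $Z_0\subseteq\dots\subseteq Z_H$ of $V$, where $Z_i$ is maximal with pairwise angles greater than $\pi2^{-i}$. We take $2^{-H}$ of order $A^{-1/2}$, with a sufficiently small constant. The set $Z_0$ consists of a single root $v_0$. Join each vector of $Z_i\setminus Z_{i-1}$ to a parent in $Z_{i-1}$ at angle at most $\pi2^{1-i}$, and say that this edge has *scale* $i$.

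A volume bound gives $|Z_i|=O(2^{i(n-1)})$. For $1\le k\le|Z_i|$, we thus have $4^{-i}=O(k^{-2/(n-1)})$ and $k=O(A^{(n-1)/2})$. Also, $A4^{-i}=\Omega(1)$. Hence $k$ transports at scale $i$, with accuracy $\tilde\Omega(\varepsilon)$ and failure probability $A^{-O(1)}$, take
$$\tilde O\big(k(A4^{-i})^\kappa\big)=\tilde O(\Phi(k))\tag{5}$$
queries.

*The test.* Let $\bar s=\min_Xf+\varepsilon$ and $\Delta=\varepsilon/4$. If $m\le A^{(n-1)/2}$, let $V$ consist of estimates of the directions $u(x)$. These take $\tilde O(m)$ queries, and $m\le\Phi(m)$ in this range. Otherwise, let $V$ be the whole sphere. In both cases, (1) gives
$$f(x)-\Delta\le\max_{v\in Z_H}G_v(r_x(v))\le f(x)\qquad\text{for all }x\in X.$$

To test $p\in[1,4]$, transport it from the root along all edges with accuracy $\Delta/H$. This gives radii $p_v$ with $|\bar G_v(p_v)-s(p)|\le\Delta$, where $s(p)=\bar G_{v_0}(p)$. By (5), the test takes $\tilde O(\Phi(m))$ queries.

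Accept $x$ if $r_x(v)\le p_v$ for all $v\in Z_H$. By monotonicity, an accepted point satisfies $\min(f(x)-\Delta,\bar s)\le s(p)+\Delta$, and a rejected point satisfies $f(x)\ge s(p)-\Delta$.

*The search.* Since $s(4)=\bar s$, the test at $p=4$ accepts the best candidate. Bisect on $[1,4]$, lowering the upper end when some candidate is accepted and raising the lower end otherwise. The lower end always satisfies $s(p)\le\min_Xf+\Delta$.

After $O(\log A)$ tests, the interval has length at most $\Delta$. A candidate accepted at its upper end satisfies $\min(f(x)-\Delta,\bar s)\le\min_Xf+3\Delta<\bar s$. Thus $f(x)\le\min_Xf+\varepsilon$. In the randomized case, a union bound covers all transports. ∎

### Proof of Theorem 3

Let $s_1=\max_Xf+\varepsilon$, $D=s_1-f^*\ge\varepsilon$, and $\bar s=f^*+4D$. If $f(z)\le\bar s$ and $x^*$ is a minimizer, then $f((z+3x^*)/4)\le s_1$, so $\|z\|\le7$. We rescale the radius $7$ to $1$, together with the levels. Then $\varepsilon=1/(7A)$, and $f$ is $\beta$-smooth with $\beta=14$.

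If $z$ attains $F(c)$, then
$$F(c+h)\le f(z+h)\le F(c)+\langle\nabla f(z),h\rangle+\beta\|h\|^2/2.$$
So $F$ is $\beta$-smooth. Its gradient vanishes on $B(0,1)$, so every $G=G_v$ is also $\beta$-smooth. From $G'(t)^2\le2\beta(G(t)-f^*)$, we obtain
$$G(t+d)-f^*\le2(G(t)-f^*)+\beta d^2.\tag{6}$$

*Tokens.* Build the tree on the whole sphere. If $m\le A^{n/2}$, estimate each $u(x)$ and place a token for $x$ at radius $r_x(v)$ on the nearest $v\in Z_H$. This takes $\tilde O(m)$ queries, and $m\le b\,\Phi(m/b)$ in this range. Otherwise, place such a token on every $v\in Z_H$. By (1), all tokens of $x$ have level at most $f(x)$, and one has level at least $f(x)-\varepsilon/4$.

Let $\Delta=\varepsilon/(8H)$. We move the tokens to the root, scale by scale, changing each level by at most $2\Delta$ per edge. Their levels therefore stay below $s_1$. The outermost token of $x$ at the root has level within $\varepsilon/2$ of $f(x)$, so sorting by its radius gives a valid ranking.

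*Crossing an edge from $v$ to $u$.* If at most $\sqrt A$ tokens cross, we transport each with accuracy $\Delta$. Otherwise, take a grid of $\tilde O(\sqrt A)$ points on $[1,4]$ that includes the endpoints and has spacing at most $d=\sqrt{\Delta/\beta}$. Transport this grid in both directions. We obtain pairs $(q,p)$ with $|\bar G_v(q)-\bar G_u(p)|\le\Delta$.

Sort the first and second coordinates separately, and call the sorted lists $(q_j)$ and $(p_j)$. Order statistics are $1$-Lipschitz in the maximum norm, so $|\bar G_v(q_j)-\bar G_u(p_j)|\le\Delta$ still holds. Both lists contain the grid, so both have gaps at most $d$. We send a token at $(1-t)q_j+tq_{j+1}$, with $t\in[0,1]$, to $(1-t)p_j+tp_{j+1}$.

For such a token, $G_v(q_j)\le s_1$, and hence $G_u(p_j)\le s_1+\Delta$. By (6), the levels at all four endpoints are at most $f^*+2D+3\Delta<\bar s$, so none is clipped. Each of $G_u$ and $G_v$ is within $\beta d^2/8$ of its chord. The level of the token therefore changes by at most $2\Delta$.

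*Number of queries.* At scale $i$, the number of transports is $\tilde O(\min(m,\sqrt A|Z_i|))$. For $m\le A^{n/2}$, this holds because a token crosses at most one edge of each scale. For larger $m$, it holds because $\sqrt A|Z_i|=O(m)$. Since $\min(m,\sqrt A|Z_i|)=b\min(m/b,|Z_i|)$, the theorem follows from (5) and a union bound. ∎

### Proof of Theorem 4

*The instances.* Fix integers $b'\ge1$, $k\ge2$, and $M\ge4$, and set
$$d=\frac1{4b'},\qquad r=\frac{k^{-1/(n-1)}}2,\qquad h=\frac rM.$$
Split the shell $\frac14\le\|z\|\le\frac34$ into $b'$ *bands* of half-width $d$, with middle radii $t_1,\dots,t_{b'}$. By a volume argument, the unit ball of $\mathbb R^{n-1}$ contains $k$ points at pairwise distances at least $2r$. Lifting them to a hemisphere gives unit vectors $v_1,\dots,v_k$ with the same property. The candidates are the points $t_iv_l$. Each has a *row* of signs $\sigma_{il1},\dots,\sigma_{ilM}\in\{-1,1\}$.

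Let $\chi:\mathbb R\to[0,1]$ be infinitely differentiable, equal to $1$ on $(-\infty,0]$, and equal to $0$ on $[1,\infty)$. For a small absolute constant $c_0$, define
$$a_i(z)=c_0h^2\sum_{l=1}^k\sum_{j=1}^M\sigma_{ilj}\,\chi\!\left(\frac2h\left\|\frac z{\|z\|}-v_l\right\|-M-j+1\right).$$
The terms of row $l$ are constant where $\|z/\|z\|-v_l\|\le r/2$ and vanish where this distance is at least $r$. At any $z$, at most one term has its argument in $(0,1)$.

Let $P\ge1$ be the largest absolute value of a suffix sum of a row. Call the signs *admissible* if $h^2P\le d^2$. In that case $h\le d$, and on the shell
$$|a_i|\le c_0d^2,\qquad\|\nabla a_i\|=O(c_0d),\qquad\|\nabla^2a_i\|=O(c_0).$$

Let $\omega$ be infinitely differentiable, equal to $1$ on $[-\frac12,\frac12]$, and compactly supported in $(-1,1)$. Let $\phi_s$ be the flow of $\dot y=\omega(y)$. In band $i$, set
$$y=(\|z\|-t_i)/d,\qquad\varrho(z)=t_i+d\,\phi_{a_i(z)/d}(y).$$
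Set $\varrho(z)=\|z\|$ outside the shell, and let $f=\sqrt{1+\varrho^2}$.

*Admissible instances satisfy the assumptions.* We have $\varrho=\|z\|$ near the boundary of each band. The function $\phi_s(y)-y$ has bounded derivatives for $|s|\le1$ and vanishes at $s=0$. So it and its first two $y$-derivatives are $O(|s|)$. By the chain rule, $\varrho-\|z\|$ and its first two derivatives are bounded by
$$O\big(|a_i|/d^2+\|\nabla a_i\|/d+\|\nabla a_i\|^2/d+\|\nabla^2a_i\|\big)=O(c_0).$$
On the shell, $\sqrt{1+\|z\|^2}$ has gradient norm at most $3/5$ and Hessian eigenvalues in $[\frac12,1]$. For small $c_0$, the function $f$ is therefore convex, $1$-Lipschitz, and $2$-smooth. Also, $f\le5/4$ on the shell and $f>\sqrt2$ outside $B(0,1)$, so both sublevel assumptions hold for $\varepsilon\le1/8$.

At a candidate, $\varrho(t_iv_l)=t_i+c_0h^2\sum_j\sigma_{ilj}$. If two row sums in the same band differ by $g$, the values of the two candidates differ by at least $c_0h^2g/5$.

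*A query reveals at most one sign.* Differentiating $\phi_{s+s'}=\phi_s\circ\phi_{s'}$ at $s'=0$ gives $\partial_s\phi_s(y)=\omega(y)\partial_y\phi_s(y)$. Moreover, $\partial_y\phi_s>0$. In band $i$, the gradient of $f$ is thus a positive multiple of
$$z/\|z\|+\omega(y)\nabla a_i(z).$$
This vector depends on at most one sign, whose index is determined by $z$. We may therefore assume that the algorithm queries signs directly. A selection algorithm with $b'=1$, or a ranking algorithm with any $b'$, identifies an $\varepsilon$-best candidate in every band.

Assume from now on that $k\le(c_1A)^{(n-1)/2}$ for a small absolute constant $c_1$, so that $r^2A$ exceeds a large constant. We show that $\Omega(b'kM)$ queries are needed for some $M=\Theta((r^2A)^\kappa)$, provided that $b'=1$ or $b'\le\sqrt A/\log A$. For $b'=1$, all signs are admissible, since $h^2P\le r^2/M\le1/16=d^2$.

*Deterministic algorithms.* Let $M=\lfloor c_0r^2A/20\rfloor$. Then $h^2P\le r^2/M=O(\varepsilon)$, so all signs are admissible for large $A$. In each row, answer new queries with $+1,-1,+1,\dots$ in turn.

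After fewer than $b'kM/4$ queries, some band has received fewer than $kM/4$. In this band, more than $k/2$ rows, and hence at least two, have fewer than $M/2$ revealed signs. One of them is not the row that the algorithm chose. Complete it with $-1$, so that its sum is less than $1-M/2\le-M/4$. Complete the chosen row with $+1$, so that its sum is nonnegative. The chosen candidate is then worse by more than $c_0r^2/(20M)\ge\varepsilon$.

*Randomized algorithms.* Let $K\ge4$ be the largest even integer with $c_0r^2/(5K^3)>\varepsilon$, and let $M=K^2$. Independently in each band, pick a uniformly random *special* row. Draw it uniformly subject to having sum $-K$, and draw the other rows independently and uniformly subject to having sum $0$. The special candidate is then the only $\varepsilon$-best candidate in its band.

A sum of at most $M$ signs sampled without replacement deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(2M))$ (Hoeffding 1963). With probability at least $0.99$, we therefore have $P=O(K\sqrt{\log A})$ and $h^2P=O(\varepsilon\sqrt{\log A})$, so the signs are admissible.

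An algorithm with $T$ queries thus finds all special rows with probability at least $0.66$. Some band receives at most $T/b'$ queries in expectation. We simulate the other bands and stop after $T'=100T/b'$ queries to this band. By Markov's inequality, the resulting algorithm finds the special row of a single band with probability at least $0.65$.

Let $\mathbb P_l$ be the law under which row $l$ is special, and let $\mathbb P_0$ be the law under which all sums are zero. Let $T_l$ be the number of signs read in row $l$. Consider the run stopped just before $T_l$ exceeds $M/4$.

Under $\mathbb P_0$, each new sign of row $l$ is $-1$ with conditional probability in $[\frac13,\frac23]$. Under $\mathbb P_l$, this probability is larger by at most $2/(3K)\le1/6$. The divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$, which here is at most $4/M$. The other rows contribute no divergence.

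We apply the chain rule and Pinsker's inequality to the event that the run is stopped or outputs $l$. This gives
$$\mathbb P_l(\text{output }l)\le\mathbb P_0(\text{output }l)+\frac{4\,\mathbb E_0T_l}M+\sqrt{\frac{2\,\mathbb E_0T_l}M}.$$
Averaging over $l$ yields
$$0.65\le\frac1k+\frac{4T'}{kM}+\sqrt{\frac{2T'}{kM}}.$$
Since $k\ge2$, we get $T'>kM/200$, and hence $T=\Omega(b'kM)$.

*Choice of parameters.* In both cases, the lower bound is $\Omega(b'k^{1-2\kappa/(n-1)}A^\kappa)$. For comparison, take $b'=1$ and $k=2$. For selection, take $b'=1$, and for ranking, take $b'=\lfloor\min(m/2,\sqrt A/\log A)\rfloor$. For these two tasks, let $k=2$ if $n=2$, and let $k=\lfloor\min(m/b',(c_1A)^{(n-1)/2})\rfloor$ otherwise. There are at most $m$ candidates, and the bound is $\Omega(b'\Phi(m/b'))$. For ranking, $b'\le b$ and $b'=\tilde\Omega(b)$, so this is $\tilde\Omega(b\,\Phi(m/b))$. ∎
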